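# Bayesian neural networks have a simple optimal transport map: dimension reduction and the role of the readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repriorisation turns the Gaussian prior of a wide Bayesian neural network (BNN) into its posterior by moving the readout weights. We determine which other weights could be moved instead, and find the map that moves them least. We first prove a reduction theorem for *every* posterior with bounded density relative to a Gaussian prior. Up to an error $\varepsilon$, its optimal transport map is lifted from a transport problem whose dimension depends only on $\varepsilon$ and the density bound. No assumption on architecture, width or smoothness is needed. For wide networks with a Gaussian likelihood we solve the reduced problem, which gives closed forms for the Brenier map and the Wasserstein distance in the full weight space. A set of weights supports repriorisation exactly when the prior mean of the output, given the remaining weights, vanishes in the limit. The readout always qualifies, but it is the most expensive choice. In a bias-free tanh network any single layer suffices, and the input layer is the cheapest.

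## 1 Introduction

A Bayesian neural network (BNN) learns by replacing a Gaussian prior over its weights with a high-dimensional, non-Gaussian posterior. Hron et al. (2022) showed that at large width the two are linked by a simple change of variables. Their *repriorisation* sends the readout to its conditional posterior and leaves every other weight in place. The reparametrised posterior then approaches the prior in Kullback–Leibler (KL) divergence.

This leaves three questions.

- **(a)** The construction needs a linear readout, a Gaussian likelihood and a deterministic limiting kernel. The last can fail, for instance for attention with finitely many heads (Hron et al., 2020). Is there a simple map without these ingredients?
- **(b)** Must it be the readout that moves? Hron et al. (2022, Appendix E.1) raise this question. They give a linear network in which the input layer also works, and argue that nonlinearity prevents this.
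- **(c)** How far must the weights move? This asks for the optimal transport map from prior to posterior, an object rarely known outside one-dimensional or Gaussian problems.

We answer all three for a fixed dataset. For (a), we show that the optimal map is governed by boundedly many polynomial statistics of the weights (Theorem 2.1). They are nearly independent standard normals under the prior, and changing one of degree $k$ by $\Delta$ costs $\Delta^2/k$. For (b), we compute the smallest KL divergence attainable by moving any given set of weights in a wide network (Theorem 3.1). For (c), we obtain the optimal map and its cost in closed form (Theorem 3.2).

| weights moved | posterior → prior? | limiting squared distance |
|---|---|---|
| readout | yes (Hron et al., 2022) | $\mathcal W_{\rm ro}$, the largest possible |
| hidden layers only; ReLU, GELU or sigmoid | no | – |
| any one layer; bias-free tanh | yes | least for the input layer |
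| all layers; bias-free tanh, $L$ hidden layers | yes | at most $\mathcal W_{\rm ro}/(L+1)$ |

*Table 1. Ways to reach the posterior of a wide fully-connected network (Section 3).*

### 1.1 Assumptions and notation

The flattened weights $\theta\in\mathbb R^d$ have prior $\gamma=\gamma_d=\mathcal N(0,I_d)$. Expectations and norms $\|\cdot\|_p$ refer to the prior. We write $|\cdot|$ for the Euclidean norm and $|v|_A^2=v^\top Av$.

Let $\mathcal P_M$ be the class of probability measures $P=g\gamma_d$, in any dimension $d$, with $g\le M$. Posteriors typically lie in such a class. Let $f=f_\theta(X)\in\mathbb R^n$ be the outputs on the training inputs. For the Gaussian likelihood $\mathcal L(f)=\exp(-|y-f|^2/2\sigma^2)$, Jensen's inequality gives
$$g=\frac{\mathcal L(f)}{\mathbb E\,\mathcal L(f)}\le \exp\Big(\frac{\mathbb E|y-f|^2}{2\sigma^2}\Big).\tag{1}$$
This bound does not involve the number of weights.

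The *Brenier map* $T_P$ minimises $\mathbb E|T(\phi)-\phi|^2$ over maps that push $\phi\sim\gamma$ to $P$. The minimum is $W_2^2(\gamma,P)$. Distances are never divided by the dimension, so an error of $\varepsilon$ should be compared with $|\theta|\approx\sqrt d$.

The $k$-th *Wiener chaos* $\mathcal H_k\subset L^2(\gamma)$ is spanned by the products of Hermite polynomials of total degree $k$, and $\Pi_k$ projects onto it. We often work with sequences of models, with $d$ varying, and suppress the index.

## 2 Optimal repriorisation: prior → posterior

### 2.1 Linear and bilinear models

Suppose the likelihood depends only on $Z=\langle x,\theta\rangle$, where $|x|=1$. Then $T_P(\phi)=\phi+(\tau(Z)-Z)\nabla Z$, where $\tau$ is the monotone map from the prior of $Z$ to its posterior.

Now take a linear network with $N$ hidden units, $Z=\langle u,v\rangle/\sqrt N$. For large $N$, $Z$ is nearly standard normal and $|\nabla Z|^2\approx2$. The gradient also barely changes over bounded distances. Changing $Z$ by $\Delta$ therefore costs $\Delta^2/2$ if both layers move, and $\Delta^2$ if only the readout $v$ does. The factor 2 is the degree of $Z$.

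### 2.2 Reduced models

A *reduced model* consists of positive integers $k=(k_1,\dots,k_m)$ and a bounded continuous probability density $G$ relative to $\gamma_m$. Give $\mathbb R^m$ the norm $|z|_k^2=\sum_i z_i^2/k_i$. Let $W_k(G)$ be the Wasserstein distance from $\gamma_m$ to $G\gamma_m$ in this norm, and let $\tau$ be the optimal map. Where its convex potential is not differentiable, we define $\tau$ by a measurable choice of subgradient.

Statistics $Z=(Z_1,\dots,Z_m)$ with $Z_i\in\mathcal H_{k_i}$ *lift* the model to weight space:
$$P^Z\propto G(Z)\,\gamma,\qquad T^Z(\phi)=\phi+\sum_{i=1}^m\frac{\tau_i(Z(\phi))-Z_i(\phi)}{k_i}\,\nabla Z_i(\phi).\tag{2}$$

### 2.3 Reduction for arbitrary architectures

Our first main result says that all of $\mathcal P_M$ looks like (2). All proofs are in Appendix A.

**Theorem 2.1.** *For every $M\ge1$ and $\varepsilon>0$ there is a finite list of reduced models with the following property. For every $d$ and every $P=g\gamma_d\in\mathcal P_M$, there are a model $(k,G)$ in the list and statistics $Z_i\in\mathcal H_{k_i}$ such that:*

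1. *the prior law of $Z$ is within $\varepsilon$ of $\gamma_m$ in Lévy–Prokhorov distance;*
2. $W_2(P,P^Z)\le\varepsilon$;
3. $|W_2(\gamma,P)-W_k(G)|\le\varepsilon$;
4. $\gamma\big(|T_P-T^Z|>\varepsilon\big)\le\varepsilon$.

*If also $\mathbb E|\nabla g|^2\le M$, then $\mathrm{TV}(P,P^Z)\le\varepsilon$.*

By (1), the theorem covers any family of networks whose outputs have bounded prior second moments. This allows attention, tied weights, narrow bottlenecks and growing depth. After enlarging $M$, the last clause applies whenever the expected trace of the empirical neural tangent kernel (NTK) is bounded.

The proof combines a regularity lemma for Gaussian polynomials with two results on transport. The first shows that lifting preserves optimality. Call a sequence of statistics $Z$ with fixed degrees a *frame* if $\mathbb EZZ^\top\to I_m$ and $Z$ converges in law to $\gamma_m$.

**Proposition 2.2.** *Fix a reduced model, and let $Z$ be a frame with its degrees. Then $W_2(\gamma,P^Z)\to W_k(G)$, and $|T_{P^Z}-T^Z|\to0$ in probability.*

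The second shows that close posteriors have close optimal maps, uniformly in the dimension.

**Proposition 2.3.** *For every $M$ there is a function $\omega_M$, with $\omega_M(\delta)\to0$ as $\delta\to0$, such that*
$$\|T_P-T_{P'}\|_2\le\omega_M\big(W_2(P,P')\big)$$
*for all $d$ and all $P,P'\in\mathcal P_M$ on $\mathbb R^d$.*

## 3 Is the readout special?

We now turn to wide networks with the Gaussian likelihood and $\sigma>0$. Limits are taken as the smallest hidden width $d_{\min}$ tends to infinity. The following assumption is in force throughout this section.

**Assumption K.** The readout is linear: $f=\Psi\theta^{L+1}$, where $\Psi$ depends only on the other weights. Let $\theta'=\rho\theta+\sqrt{1-\rho^2}\,\xi$ with an independent $\xi\sim\gamma$. For every $\rho\in[0,1]$, the matrix $\Psi(\theta)\Psi(\theta')^\top$ converges in $L^1$ to a constant $C(\rho)$, and $C$ is continuous at $\rho=1$.

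This is the kernel concentration assumed by Hron et al. (2022), applied to two correlated copies of the network. We verify it for fully-connected networks in Section 3.3. The neural network Gaussian process (NNGP) kernel is $K=C(1)$, and we put $\bar K=K+\sigma^2I_n$.

### 3.1 Which weights must move

Let $S$ be a linear subspace of weight space, for example the span of some coordinates. It may vary with the width. Split $\theta=(\theta_S,\theta_\perp)$ into movable and frozen parts. For fixed $\theta_\perp$, expand $f=\sum_{k\ge0}f_k$ by Hermite degree in $\theta_S$, so that $f_0=\mathbb E[f\mid\theta_\perp]$. We assume that the limits
$$K_k=\lim\mathbb E[f_kf_k^\top]$$
exist, which is always true along a subsequence. They sum to $K$ (Lemma A.3).

Let $T_S$ fix $\theta_\perp$ and act on $S$ as the Brenier map from the prior to the conditional posterior. When $S$ is the readout, this is the map of Hron et al. When $S=\mathbb R^d$, it is $T_P$. For an invertible reparametrisation $\theta=T(\phi)$, write $P_{\phi|\mathcal D}$ for the posterior of $\phi$.

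**Theorem 3.1.** *Among the reparametrisations that fix $\theta_\perp$, the map $T_S$ minimises $\mathrm{KL}(\gamma\,\|\,P_{\phi|\mathcal D})$. With $A=\bar K-K_0$, the minimum converges to*
$$\tfrac12\Big[\,|y|^2_{A^{-1}-\bar K^{-1}}+\operatorname{Tr}(A^{-1}K_0)-\log\det(I_n+A^{-1}K_0)\Big].\tag{3}$$
*This limit is zero if and only if $K_0=0$.*

Taking $S$ to be the readout gives the conclusion of Theorem 2.1 of Hron et al. (2022). Taking $S=\{0\}$ gives the formula in their Proposition 2.3.

### 3.2 The optimal map in closed form

For $s>0$, define the filtered kernel and output
$$R_s=\sum_{k\ge1}\frac{K_k}{1+s^2k^2},\qquad F_s=\sum_{k\ge1}\frac{sk}{1+s^2k^2}\,f_k.\tag{4}$$

**Theorem 3.2.** *Suppose $K_0=0$. Then $\mathbb E|T_S(\phi)-\phi|^2$ converges to*
$$\mathcal W_S=\frac2\pi\int_0^\infty\Big[\,|\bar K^{-1}y|^2_{R_s}-\operatorname{Tr}(\bar K^{-1}R_s)-\log\det(I_n-\bar K^{-1}R_s)\Big]ds.\tag{5}$$
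*Moreover, $|T_S(\phi)-\phi-\nabla_S\Phi(\phi)|\to0$ in probability, where*
$$\Phi=y^\top\bar K^{-1}\sum_{k\ge1}\frac{f_k}{k}-\frac1\pi\int_0^\infty F_s^\top(\bar K-R_s)^{-1}F_s\,ds.\tag{6}$$

The condition $K_0=0$ always holds for $S=\mathbb R^d$. In that case (5) is the limiting squared Wasserstein distance between the weight prior and posterior, and (6) gives the Brenier map. The gradient in the theorem is a weak one, and exists even if the network is not differentiable.

The label-dependent part of (5) is $|\bar K^{-1}y|^2_\Gamma$ with $\Gamma=\sum_kK_k/k$. Thus the NNGP kernel weights the chaos of degree $k$ by $1$, the expected NTK weights it by $k$, and transport weights it by $1/k$.

**Corollary 3.3.** *The cost of moving the readout alone is*
$$\mathcal W_{\rm ro}=|\bar K^{-1}y|_K^2+\operatorname{Tr}\big[(I_n-\sigma\bar K^{-1/2})^2\big].$$

1. *If $K_0=0$, then $\mathcal W_S\le\mathcal W_{\rm ro}$, with equality exactly when $K_k=0$ for all $k\ge2$. If $K_k=0$ for all $k<k_*$, where $k_*\ge1$, then $\mathcal W_S\le\mathcal W_{\rm ro}/k_*$.*
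2. *If $\dim S$ stays bounded, then $K_0=0$ is possible only if $\|f-\Pi_1f\|_2\to0$.*

So no admissible set of weights is more expensive than the readout. The second part shows that linear dimension reduction cannot replace Theorem 2.1, even for wide networks.

### 3.3 Fully-connected networks

Let $h^0(x)=x$, and let
$$f^\ell=\sigma_W\,h^{\ell-1}W^\ell/\sqrt{d^{\ell-1}}+\sigma_b\,b^\ell,\qquad h^\ell=\psi(f^\ell),$$
with scalar output $f=f^{L+1}$. Assume that $\sigma_W>0$, that the inputs are nonzero, and that $\psi$ is continuous, polynomially bounded and not identically zero.

For $\boldsymbol\rho\in[0,1]^{L+1}$ define
$$\Sigma^1_{\boldsymbol\rho}(x,x')=\rho_1\Big(\frac{\sigma_W^2\langle x,x'\rangle}{d^0}+\sigma_b^2\Big),\qquad \Sigma^{\ell+1}_{\boldsymbol\rho}(x,x')=\rho_{\ell+1}\big(\sigma_W^2\,\mathbb E[\psi(u)\psi(u')]+\sigma_b^2\big).\tag{7}$$
Here $(u,u')$ is centred Gaussian with variances $\Sigma^\ell_{\mathbf 1}(x,x)$ and $\Sigma^\ell_{\mathbf 1}(x',x')$, and covariance $\Sigma^\ell_{\boldsymbol\rho}(x,x')$.

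**Proposition 3.4.** *These networks satisfy Assumption K. Let $S$ be a nonempty set of layers, biases included.*

1. *We have $\sum_k\rho^kK_k=\Sigma^{L+1}_{\boldsymbol\rho}(X,X)$, where $\rho_\ell=\rho$ for $\ell\in S$ and $\rho_\ell=1$ otherwise.*
2. *If $S$ contains the readout, then $K_0=0$. Otherwise, $K_0=0$ if and only if $\sigma_b=0$ and $\psi$ has mean zero under $\mathcal N(0,\Sigma^\ell_{\mathbf 1}(x_i,x_i))$ for all $i$ and all $\ell$ with $\max S\le\ell\le L$.*
3. *If $\psi$ is odd and $\sigma_b=0$, then $\mathcal W_{\{1\}}\le\mathcal W_{\{2\}}\le\dots\le\mathcal W_{\{L+1\}}=\mathcal W_{\rm ro}$. Moving all layers costs at most $\mathcal W_{\rm ro}/(L+1)$.*

The only obstructions to moving a hidden layer are therefore uncentred activations and frozen biases above it. A bias-free tanh network of any depth reaches its posterior through the input layer alone.

## 4 Other related work

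Pezzetti et al. (2025) study samplers for the repriorised posterior, and Tiwary et al. (2026) prove Poincaré inequalities for wide weight posteriors. Sharma et al. (2023) ask which weights of a BNN need to be stochastic. Odd activations also play a distinguished role in the failure of mean-field inference (Coker et al., 2022). Seroussi et al. (2023) use Wasserstein distances between weight distributions to bound training time.

Expansions of kernels like (7) go back to Daniely et al. (2016), and Liang and Tran-Bach (2022) read them as branching processes. The kernel between correlated copies of a network appears in the analysis of Langevin training by Avidan et al. (2023). To our knowledge, its link to optimal transport is new.

Transport maps for Bayesian inference were proposed by El Moselhy and Marzouk (2012). Existing dimension reduction guarantees use linear subspaces (Zahm et al., 2022; Brennan et al., 2020), or nonlinear features under geometric conditions on their level sets (Bigoni et al., 2022). Dimension-free existence and regularity of Gaussian transport maps are studied by Feyel and Üstünel (2004) and by Bogachev and Kolesnikov (2013).

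Delalande and Mérigot (2023) prove stability of Brenier maps for much more general targets than Proposition 2.3, with constants that depend on the dimension. Our use of the duality gap follows an argument of Ambrosio (see Gigli, 2011), together with an inequality of Carlier (2023).

The decomposition of a Gaussian polynomial into nearly Gaussian pieces is due to De and Servedio (2014); see also Herry et al. (2024). Lemma A.2 is a version of it. We include a proof to obtain the exact form we need.

## 5 Conclusion

Once a posterior has bounded density relative to its Gaussian prior, its optimal transport map reduces to a problem of bounded dimension. In wide networks with a Gaussian likelihood that problem is Gaussian and can be solved. The readout is convenient because the output is linear in it, and the same linearity makes it the most expensive layer to move.

Our results keep the dataset fixed and give no rates in the width. The list in Theorem 2.1 comes from compactness, so we have no explicit bound on the reduced dimension. Quantitative versions, and samplers based on (6), remain to be developed.

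## A Proofs

Let $\nabla^*u=\langle\theta,u\rangle-\operatorname{div}u$ be the adjoint of $\nabla$ in $L^2(\gamma)$. Then $\nabla^*\nabla p=kp$ for $p\in\mathcal H_k$. The Ornstein–Uhlenbeck semigroup is $Q_t=\sum_ke^{-kt}\Pi_k$. By Mehler's formula, it averages over an $e^{-t}$-correlated copy of the weights.

Each $p\in\mathcal H_k$ corresponds to a symmetric $k$-tensor $\mathsf A$ with $\|p\|_2^2=k!\,\|\mathsf A\|_F^2$. Let $\lambda(p)$ be the largest operator norm of $\mathsf A$ viewed as a $d^r\times d^{k-r}$ matrix, over $1\le r<k$. Put $\lambda(p)=0$ if $k=1$. An $L^2$-bounded sequence in $\mathcal H_k$, $k\ge1$, is *flat* if $\lambda(p)\to0$. This is equivalent to the usual condition that the contractions vanish, since $\lambda^2\le\max_r\|\mathsf A\otimes_r\mathsf A\|_F\le\lambda\|\mathsf A\|_F$.

We use five published facts.

- **(F1)** On scalar or vector-valued polynomials of bounded degree, the $L^p(\gamma)$ norms with $2\le p<\infty$ are equivalent. The constants do not depend on the dimension (hypercontractivity; Nourdin and Peccati, 2012).
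- **(F2)** A sequence in $\mathcal H_k$ with convergent variance is asymptotically normal if and only if it is flat (Nualart and Peccati, 2005). In that case $\|\nabla^2p\|_{\rm op}\to0$ in $L^4$ (Nourdin et al., 2009). Finitely many flat sequences with convergent covariance are jointly asymptotically normal (Peccati and Tudor, 2005).
- **(F3)** $W_2^2(\gamma,P)\le2\,\mathrm{KL}(P\|\gamma)$ (Talagrand, 1996). For $P\in\mathcal P_M$ this is at most $2\log M$.
- **(F4)** If a weakly continuous curve of densities satisfies $\partial_tg_t=\nabla^*u_t$, then $W_2^2(g_0\gamma,g_1\gamma)\le\int_0^1\mathbb E[|u_t|^2/g_t]\,dt$ (Ambrosio et al., 2008, Theorem 8.3.1). In particular, $W_2^2(g\gamma,(Q_tg)\gamma)\le t\,\mathrm{KL}(g\gamma\|\gamma)$ (Otto and Villani, 2000).
- **(F5)** The optimal coupling of $\gamma$ and $P$ is unique, and $T_P=\nabla\Lambda$ for a convex $\Lambda$. Conversely, gradients of convex functions are optimal. If the target is absolutely continuous, the change of variables formula holds almost everywhere with the Alexandrov Hessian of $\Lambda$ (McCann, 1997; Villani, 2003, Theorems 2.12 and 4.8).

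Lemmas A.1–A.3 are proved at the end, using only these facts.

### A.1 Proposition 2.2

The mean of $\langle\nabla Z_i,\nabla Z_l\rangle$ is $k_i\,\mathbb EZ_iZ_l$. Its gradient tends to zero in $L^2$ by (F1) and (F2). The Gaussian Poincaré inequality therefore gives
$$\langle\nabla Z_i,\nabla Z_l\rangle\to k_i\delta_{il}\quad\text{in }L^2.\tag{8}$$
Put $M=3\sup G$. Eventually $P^Z\in\mathcal P_M$.

*Upper bound.* Fix $\delta\in(0,1/10)$. Take a compactly supported measure $\nu$ of mass $1-\delta$ that is dominated by the optimal coupling of $\gamma_m$ and $G\gamma_m$. Let $\eta$ be a smooth, compactly supported mollifier. Writing $\gamma_m(z)$ for the Gaussian density, define
$$G_t(z)=\delta+\int\frac{\eta(z-(1-t)a-tb)}{\gamma_m(z)}\,d\nu(a,b),\qquad j_t(z)=\int(b-a)\frac{\eta(z-(1-t)a-tb)}{\gamma_m(z)}\,d\nu(a,b).$$
Each $G_t$ is a probability density relative to $\gamma_m$. The functions $G_t-\delta$ and $j_t$ are smooth and compactly supported. Differentiation and the Cauchy–Schwarz inequality give
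$$\partial_tG_t=\sum_i(z_ij_{t,i}-\partial_ij_{t,i}),\qquad \int\frac{|j_t|_k^2}{G_t}\,d\gamma_m\le W_k^2(G).$$
If $\eta$ has small enough support, then $G_0,G_1\le\delta+2\sup G$. They are then also within $3\delta$ of $1$ and $G$, respectively, in $L^1(\gamma_m)$.

Lift this curve by setting
$$g_t=G_t(Z)+1-\mathbb EG_t(Z),\qquad u_t=\sum_ij_{t,i}(Z)\,\nabla Z_i/k_i.$$
Since $\mathbb EG_t(Z)\to1$ uniformly in $t$, eventually every $g_t$ is a density bounded below by $\delta/2$. We have
$$\nabla^*u_t=\sum_iZ_i\,j_{t,i}(Z)-\sum_{i,l}\partial_lj_{t,i}(Z)\,\frac{\langle\nabla Z_i,\nabla Z_l\rangle}{k_i}.$$
By (8), the error $e_t=\partial_tg_t-\nabla^*u_t$ tends to zero in $L^2$, uniformly in $t$. It has mean zero. Hence $u_t'=\nabla\sum_{r\ge1}\Pi_re_t/r$ satisfies $\nabla^*u_t'=e_t$ and $\|u'_t\|_2\le\|e_t\|_2$.

Applying (F4) to $u_t+u_t'$ and using (8) again,
$$\limsup W_2^2(g_0\gamma,g_1\gamma)\le\int_0^1\!\!\int\frac{|j_t|_k^2}{G_t}\,d\gamma_m\,dt\le W_k^2(G).$$
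Eventually $g_0\gamma$ and $g_1\gamma$ lie in $\mathcal P_M$, and are within $2\delta$ of $\gamma$ and $P^Z$ in total variation. Apply Lemma A.1(b) and let $\delta\to0$. This gives $\limsup W_2(\gamma,P^Z)\le W_k(G)$.

*Lower bound and convergence of the map.* Let $V=T_{P^Z}(\phi)-\phi$, $Z=Z(\phi)$ and $Z'=Z(\phi+V)$. By Taylor's formula,
$$|Z_i'-Z_i-\langle\nabla Z_i(\phi),V\rangle|\le|V|^2\int_0^1\|\nabla^2Z_i(\phi+tV)\|_{\rm op}\,dt.$$
The right side tends to zero in $L^1$, by (F2), Lemma A.1(a, c) and Cauchy–Schwarz.

Put $V^\circ=\sum_i(Z'_i-Z_i)\nabla Z_i(\phi)/k_i$. By the last display and (8), both $\langle V,V^\circ\rangle$ and $|V^\circ|^2$ equal $|Z'-Z|_k^2+o_{\mathbb P}(1)$. Therefore
$$|V|^2=|Z'-Z|_k^2+|V-V^\circ|^2+o_{\mathbb P}(1).$$
The triple $(Z,Z',|V-V^\circ|)$ is tight. Let $(\zeta,\zeta',r)$ be its limit in law along a subsequence. Then $(\zeta,\zeta')$ couples $\gamma_m$ and $G\gamma_m$. Along this subsequence, the upper bound and Fatou's lemma give
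$$W_k^2(G)\ge\liminf\mathbb E|V|^2\ge\mathbb E|\zeta'-\zeta|_k^2+\mathbb Er^2\ge W_k^2(G)+\mathbb Er^2.$$
So the costs converge, $r=0$, and $\zeta'=\tau(\zeta)$ by uniqueness. Since $\tau$ is continuous almost everywhere, $Z'-\tau(Z)\to0$ in probability. Substituting this into $V^\circ$ completes the proof. ∎

### A.2 Proposition 2.3

Write $T_P=\nabla\Lambda$, $V=T_P-\mathrm{id}$, $V'=T_{P'}-\mathrm{id}$ and $\delta=W_2(P,P')$. Fix $t\in(0,1/2]$.

Let $J$ be the inverse of $(1-t)\,\mathrm{id}+t\,\partial\Lambda$. It is defined everywhere, is the gradient of a convex function, and is $2$-Lipschitz. Put $v(w)=(w-J(w))/t$. Then $tv$ is $1$-Lipschitz, and
$$V(x)=v(x+tV(x)),\qquad J(w)+v(w)\in\partial\Lambda(J(w)).$$

*Step 1: $\mathbb E\|t\nabla v\|_{\rm op}\le\kappa(t)$, where $\kappa$ depends only on $M$ and $\kappa(t)\to0$ as $t\to0$.*

Let $g_t$ be the density of $\phi+tV(\phi)$. Almost every $w$ with $g_t(w)>0$ equals $x+tV(x)$ for an Alexandrov point $x$ of $\Lambda$ at which (10) holds. There $\nabla J(w)=(I+t\nabla V(x))^{-1}$. So the eigenvalues of $t\nabla v(w)$ are $ta/(1+ta)$, where $a>-1$ runs over the eigenvalues of $\nabla V(x)$.

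Let $2t\le\epsilon<1$. If $\|t\nabla v(w)\|_{\rm op}>\epsilon$, then some $a$ exceeds $\epsilon/t$. The function $(1+a)^t/(1+ta)$ decreases for $a>0$. By (10),
$$g_t(w)\le\frac{M^t(1+\epsilon/t)^t}{1+\epsilon}\le1-\frac\epsilon4$$
once $t$ is small in terms of $M$ and $\epsilon$. The nonnegative function $M^t-g_t$ has mean $M^t-1$. Markov's inequality now gives $\mathbb E\|t\nabla v\|_{\rm op}\le\epsilon+4(M^t-1)/\epsilon$, which proves the claim.

*Step 2: $v$ is nearly constant along the start of each transport ray.*

Let $U$ be $V(\phi)$ or $V'(\phi)$. By Lemma A.1(c), $\phi+stU$ has density at most $M$ for every $s\in[0,1]$. By Fubini's theorem, almost surely $v$ is differentiable at $\phi+stU$ for almost every $s$. Hence
$$|v(\phi+tU)-v(\phi)|\le|U|\int_0^1\|t\nabla v(\phi+stU)\|_{\rm op}\,ds.$$
The integrand is at most one, so the left side has $L^2$ norm at most $\|U\|_4(M\kappa(t))^{1/4}$. Lemma A.1(a) bounds $\|U\|_4$ in terms of $M$.

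*Step 3: $V'$ nearly solves the equation satisfied by $V$.*

On an extended probability space, take $Y\sim P$ with $\|Y-T_{P'}(\phi)\|_2=\delta$. Put $b=\Lambda(\phi)+\Lambda^*(Y)-\langle\phi,Y\rangle$, where $\Lambda^*$ is the convex conjugate. With $W=W_2(\gamma,P)\le\sqrt{2\log M}$, we have $\|Y-\phi\|_2\le W+2\delta$. Duality gives
$$\mathbb Eb=\tfrac12\big(\mathbb E|Y-\phi|^2-W^2\big)\le2\delta(W+\delta).$$

Let $w=\phi+t(Y-\phi)$, $x_*=J(w)$, $y_*=x_*+v(w)$ and $\Delta=Y-\phi-v(w)$. Then $\phi-x_*=-t\Delta$ and $Y-y_*=(1-t)\Delta$. Add the inequalities $\Lambda(\phi)\ge\Lambda(x_*)+\langle y_*,\phi-x_*\rangle$ and $\Lambda^*(Y)\ge\langle x_*,Y\rangle-\Lambda(x_*)$. This gives
$$b\ge-\langle\phi-x_*,Y-y_*\rangle=t(1-t)|\Delta|^2.$$
Since $tv$ is $1$-Lipschitz, $|V'-v(\phi+tV')|\le|\Delta|+2|Y-T_{P'}(\phi)|$.

Combining this with Step 2 and $V=v(\phi+tV)$, we obtain
$$\|V-V'\|_2\le C_M\,\kappa(t)^{1/4}+2\delta+2\sqrt{\delta(W+\delta)/t}.$$
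Take $t=\min(\sqrt\delta,1/2)$. ∎

### A.3 Theorem 2.1

Consider any sequence $P=g\gamma$ in $\mathcal P_M$, and let $\eta\in(0,1/10)$. Choose $t>0$ with $tM\le\eta^2$, and then $q$ with $Me^{-tq}\le\eta$. By (F4), $W_2(P,(Q_tg)\gamma)\le\eta$. Moreover, $Q_tg$ is within $\eta$ in $L^2$ of its truncation to degree $q$.

Lemma A.2 gives a subsequence, a frame $Z$ and a rational polynomial $H$ with $\limsup\|Q_tg-H(Z)\|_2\le2\eta$. Clipping $H$ to $[0,M]$ preserves this bound, because $0\le Q_tg\le M$. Let $G$ be the clipped polynomial, normalised under $\gamma_m$.

Eventually $P^Z\in\mathcal P_{2M}$ and $\mathrm{TV}((Q_tg)\gamma,P^Z)\le3\eta$. By Lemma A.1(b),
$$W_2(P,P^Z)\le\eta+\sqrt{24\eta\log(2M/3\eta)}.$$
Choose $\eta$ small in terms of $M$ and $\varepsilon$. Propositions 2.2 and 2.3 then show that conclusions 1–4 hold eventually along the subsequence.

Whenever $\mathbb E|\nabla g|^2\le M$, the inequality $(1-e^{-tk})^2\le tk$ gives $\|g-Q_tg\|_2^2\le tM\le\eta^2$. This yields the total variation bound.

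For fixed $M$, the models that can arise in this way form a countable family. Enumerate it. If no finite list sufficed, we could choose for each $j$ a measure in $\mathcal P_M$ for which the first $j$ models all fail. But a single model works eventually along a subsequence of these measures, which is a contradiction. ∎

### A.4 Theorem 3.1

The posterior marginal of $\theta_\perp$ has density $\bar g=\mathbb E[\mathcal L(f)\mid\theta_\perp]/\mathbb E\mathcal L(f)$ relative to its prior. A reparametrisation that fixes $\theta_\perp$ preserves this marginal. By the chain rule, its KL divergence is at least $-\mathbb E\log\bar g$. The map $T_S$ is invertible almost everywhere and gives $P_{\phi|\mathcal D}=\bar g\gamma$, so it attains this bound.

By Lemma A.3, the conditional law of $f-f_0$ converges in probability to $\mathcal N(0,K-K_0)$. The translates of $\mathcal L$ are uniformly bounded and uniformly Lipschitz. Hence
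$$\bar g-\frac{\mathcal N(y;f_0,A)}{\mathcal N(y;0,\bar K)}\to0$$
in probability, while $f_0$ converges in law to $\mathcal N(0,K_0)$.

By (1) and Jensen's inequality,
$$-\frac{\mathbb E|y-f|^2}{2\sigma^2}\le-\log\bar g\le\frac{\mathbb E[|y-f|^2\mid\theta_\perp]}{2\sigma^2}.$$
So $\log\bar g$ is uniformly integrable, again by Lemma A.3. Taking the Gaussian expectation gives (3).

The quadratic term in (3) is nonnegative. The remaining terms equal $\sum_i(\alpha_i-\log(1+\alpha_i))$, where $\alpha_i\ge0$ are the eigenvalues of $A^{-1}K_0$. Thus (3) vanishes exactly when $K_0=0$. ∎

### A.5 Theorem 3.2

*Step 1: freezing $\theta_\perp$.* Draw the frozen weights independently for each width. By Lemma A.3, every subsequence has a further one along which, almost surely:

- $f_0\to0$ and $\mathbb E[|f|^2\mid\theta_\perp]\to\operatorname{Tr}K$;
- for every $q$, the conditional law of $(f_1,\dots,f_q)$ tends to $\bigotimes_{k\le q}\mathcal N(0,K_k)$.

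It suffices to prove both claims conditionally on such a sequence of frozen weights. Indeed, by (1) and (F3), the conditional cost is at most $\sigma^{-2}\mathbb E[|y-f|^2\mid\theta_\perp]$, which is uniformly integrable. From now on we work in $S$ alone. Thus $f_k\in\mathcal H_k$, and $P$ is the conditional posterior.

*Step 2: truncation.* Fix $q$. Factor $K_k=B_kB_k^\top$ with $B_k$ of full column rank, and let $Z$ stack the vectors $B_k^+f_k$ for $1\le k\le q$. Covariances converge by (F1), so $Z$ is a frame. With $B=[B_1\cdots B_q]$,
$$\lim\|f-BZ\|_2^2=\sum_{k>q}\operatorname{Tr}K_k.$$
Let $G(z)\propto\mathcal L(Bz)$. By (1), $P$ and $P^Z$ eventually lie in $\mathcal P_M$ for some $M$ independent of $q$. Since $\mathcal L$ is Lipschitz, Lemma A.1(b) gives $\lim_q\limsup W_2(P,P^Z)=0$. By Propositions 2.2 and 2.3, it remains to solve the reduced model and let $q\to\infty$.

*Step 3: the reduced model.* In this step $\bar K$ and $R_s$ are formed from $K_1,\dots,K_q$ only. Let $D$ be the diagonal matrix of degrees. Then $R_s=B(I+s^2D^2)^{-1}B^\top$, and
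$$G\gamma_m=\mathcal N(B^\top\bar K^{-1}y,\;I-B^\top\bar K^{-1}B).$$
Put $E=D^{-2}-D^{-1}B^\top\bar K^{-1}BD^{-1}$ and $\Gamma=BD^{-1}B^\top$. The cost is Euclidean in the coordinates $D^{-1/2}z$. The formulas for transport between Gaussians (Olkin and Pukelsheim, 1982) give
$$\tau(z)=B^\top\bar K^{-1}y+DE^{1/2}z,$$
$$W_k^2(G)=|\bar K^{-1}y|_\Gamma^2-\operatorname{Tr}(\bar K^{-1}\Gamma)+2\operatorname{Tr}(D^{-1}-E^{1/2}).$$

For $a,b>0$ we have $\int_0^\infty\log\frac{a+s^2}{b+s^2}\,ds=\pi(\sqrt a-\sqrt b)$. Together with the matrix determinant lemma, this shows
$$\operatorname{Tr}(D^{-1}-E^{1/2})=-\frac1\pi\int_0^\infty\log\det(I_n-\bar K^{-1}R_s)\,ds.$$
Since $\Gamma=\frac2\pi\int_0^\infty R_s\,ds$, the reduced cost is (5).

For the map, use $\sqrt a=\frac2\pi\int_0^\infty\big(1-\frac{s^2}{a+s^2}\big)ds$ and the Woodbury identity. With $D_s=sD(I+s^2D^2)^{-1}$,
$$E^{1/2}-D^{-1}=-\frac2\pi\int_0^\infty D_sB^\top(\bar K-R_s)^{-1}BD_s\,ds.$$
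Hence $D^{-1}(\tau(z)-z)$ is the gradient of
$$\varphi_q(z)=y^\top\bar K^{-1}BD^{-1}z-\frac1\pi\int_0^\infty|BD_sz|^2_{(\bar K-R_s)^{-1}}\,ds.$$
By the chain rule, $T^Z=\mathrm{id}+\nabla[\varphi_q(Z)]$.

*Step 4: removing the truncation.* The integrand of (5) is $O((1+s^2)^{-1})$ uniformly in $q$. The costs therefore converge by dominated convergence.

For $h\in L^2(\gamma;\mathbb R^n)$, let $h_s=\sum_{k\ge1}\frac{sk}{1+s^2k^2}\Pi_kh$. Since $\int_0^\infty\frac{s^2k^2}{(1+s^2k^2)^2}\,ds=\frac{\pi}{4k}$ and $\|\nabla\Pi_kh\|_2^2=k\|\Pi_kh\|_2^2$,
$$\int_0^\infty\|h_s\|_2^2\,ds\le\int_0^\infty\|\nabla h_s\|_2^2\,ds\le\frac\pi4\|h\|_2^2,\qquad\Big\|\nabla\sum_{k\ge1}\frac{\Pi_kh}{k}\Big\|_2\le\|h\|_2.\tag{9}$$
The matrices $\bar K^{-1}$ and $(\bar K-R_s)^{-1}$ have norm at most $\sigma^{-2}$. They converge as $q\to\infty$, uniformly in $s$. Apply (9) to $f$, $BZ$ and $f-BZ$, and use Cauchy–Schwarz. This shows that $\nabla\Phi\in L^1$ and
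$$\lim_q\limsup\|\nabla\Phi-\nabla[\varphi_q(Z)]\|_1=0.\qquad∎$$

### A.6 Corollary 3.3

For the readout, $K_1=K$ and $D=I$. The formula for $W_k^2(G)$ in Step 3 of Appendix A.5 then gives $\mathcal W_{\rm ro}$.

The integrand of (5) is $|\bar K^{-1}y|^2_{R_s}+\operatorname{Tr}\chi(\bar K^{-1/2}R_s\bar K^{-1/2})$, where $\chi(x)=-x-\log(1-x)$ is strictly increasing on $[0,1)$. It is therefore strictly increasing in $R_s$ for the positive semidefinite order. If $K_k=0$ for $k<k_*$, then $R_s\preceq K/(1+s^2k_*^2)$. For $k_*=1$, equality holds exactly when $K=K_1$. Rescaling $s$ proves the first part.

For the second part, let $l\ge2$ and let $p$ be a coordinate of $\Pi_lf$. It is flat by Lemma A.3. The Poincaré inequality in $S$ gives
$$\|p-\mathbb E[p\mid\theta_\perp]\|_2^2\le\mathbb E|\nabla_Sp|^2\le l\cdot l!\,(\dim S)\,\lambda(p)^2\to0.$$
Conditioning on $\theta_\perp$ commutes with $\Pi_l$, so $\|\Pi_lf-\Pi_lf_0\|_2\to0$. If $K_0=0$, then $\Pi_lf\to0$ for every $l\ge2$. Also $\Pi_0f=0$, and the tail bound in Lemma A.3 completes the proof. ∎

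### A.7 Proposition 3.4

Take two copies of the network whose layer $\ell$ parameters have correlation $\rho_\ell$, and condition on the earlier layers of both. Each unit of layer $\ell$ then has a $2n$-vector of preactivations, and these vectors are i.i.d. centred Gaussian. Their covariance is an affine function of the empirical second moments of the previous layer.

The map $\Sigma\mapsto\mathbb E_{u\sim\mathcal N(0,\Sigma)}[\psi(u)\psi(u)^\top]$ is continuous and polynomially bounded. By induction, all moments stay bounded. By Chebyshev's inequality, the empirical second moments converge in $L^1$ to those prescribed by (7). The limit is continuous in $\boldsymbol\rho$, so Assumption K holds.

At finite width, $\mathbb E[f(\theta)f(\theta')^\top]$ is a power series in $\boldsymbol\rho$. Its coefficients are the covariances of the components of $f$ with given Hermite degrees $\mathbf k=(k_1,\dots,k_{L+1})$ in the layers. They are positive semidefinite with bounded sum, so pointwise convergence of the series implies convergence of the coefficients. Hence
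$$\Sigma^{L+1}_{\boldsymbol\rho}(X,X)=\sum_{\mathbf k}\boldsymbol\rho^{\mathbf k}K_{\mathbf k},\qquad K_{\mathbf k}\succeq0.$$
The same argument in the single variable $\rho$ proves part 1.

For part 2, $K_0$ is positive semidefinite, so it vanishes exactly when its diagonal does. Fix $x_i$, set $\rho=0$, and write $c_\ell=\Sigma^\ell_{\boldsymbol\rho}(x_i,x_i)\ge0$ and $q_\ell=\Sigma^\ell_{\mathbf1}(x_i,x_i)>0$. Then $c_{\max S}=0$. For $\ell\ge\max S$, Mehler's formula gives
$$c_{\ell+1}=\sigma_b^2+\sigma_W^2\sum_{r\ge0}\hat\psi_{\ell,r}^2\,(c_\ell/q_\ell)^r,$$
where $\hat\psi_{\ell,r}$ are the Hermite coefficients of $\psi(\sqrt{q_\ell}\,\cdot)$. These are not all zero. So $c_{\ell+1}=0$ exactly when $c_\ell=0$, $\sigma_b=0$ and $\hat\psi_{\ell,0}=0$. This proves part 2.

In part 3, $\Sigma^{\ell+1}_{\boldsymbol\rho}(x,x')$ is $\rho_{\ell+1}$ times a power series in $\Sigma^\ell_{\boldsymbol\rho}(x,x')$ with no constant term. By induction, $K_{\mathbf k}\ne0$ only if $k_1\ge\dots\ge k_{L+1}=1$. For $S=\{\ell\}$ we have $R_s=\sum_{\mathbf k}K_{\mathbf k}/(1+s^2k_\ell^2)$, which is nondecreasing in $\ell$. The monotonicity from Appendix A.6 orders the costs. The total degree is at least $L+1$, so Corollary 3.3 gives the last claim. ∎

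### Auxiliary results

**Lemma A.1.** *Let $P,P'\in\mathcal P_M$ and $V=T_P-\mathrm{id}$.*

*(a) $\gamma(|V|>r)\le Me^{-r^2/8}$ for all $r>0$.*

*(b) If $\mathrm{TV}(P,P')=\delta$, then $W_2^2(P,P')\le8\delta\log(M/\delta)$.*

*(c) For $t\in[0,1]$, $\phi+tV(\phi)$ has a density $g_t$ relative to $\gamma$. For almost every $x$ and every eigenvalue $a$ of $\nabla V(x)$,*
$$g_t(x+tV(x))\le M^t\,\frac{(1+a)^t}{1+ta}\le M^t.\tag{10}$$

*Proof.* By (F3) and the triangle inequality, any two measures in $\mathcal P_{M/p}$ are at squared distance at most $8\log(M/p)$.

For (a), let $p=\gamma(|V|>r)$. Condition $\gamma$ on this event, and push the result forward by $T_P$. Both measures lie in $\mathcal P_{M/p}$, and $T_P$ is optimal between them by (F5). Hence $r^2\le8\log(M/p)$.

For (b), leave the common mass in place. The two normalised remainders lie in $\mathcal P_{M/\delta}$.

For (c) with $t<1$, the map $\mathrm{id}+tV$ is the gradient of a convex function and has a Lipschitz inverse. Its image measure is therefore absolutely continuous. Let $a_j$ be the eigenvalues of $\nabla V(x)$. By (F5), for $s\in\{t,1\}$,
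$$\log g_s(x+sV)=s\langle x,V\rangle+\tfrac12s^2|V|^2-\sum_j\log(1+sa_j).$$
After adding $\log(1+sa)$, the right side is still convex in $s$ and vanishes at $s=0$. Its value at $t$ is thus at most $t$ times its value at $1$, which is at most $\log M+\log(1+a)$. The second inequality in (10) is Bernoulli's. ∎

**Lemma A.2.** *Let $p$ be an $L^2$-bounded sequence of polynomials of degree at most $q$, and let $\epsilon>0$. Along a subsequence, there are a frame $Z$ and a fixed rational polynomial $H$ with $\limsup\|p-H(Z)\|_2\le\epsilon$.*

*Proof.* We first approximate $p$ by a fixed polynomial in finitely many flat sequences, of degree at most $q$ in $\theta$. We use induction on $q$. The cases $q\le1$ are immediate. For $q\ge2$, the induction hypothesis handles the lower-degree part, so we may assume $p\in\mathcal H_q$.

Let $\mathcal C_r$ be the set of elements $\Pi_q\sum_{l\le r}a_lb_l$, where $a_l\in\mathcal H_{k_l}$ and $b_l\in\mathcal H_{q-k_l}$ have norm at most $r$, and $1\le k_l<q$. Let $\delta_j(r)$ be the distance from the $j$-th term $p_j$ to $\mathcal C_r$. Pass to a subsequence on which $\delta_j(r)\to\delta(r)$ for every $r$, and let $\delta=\inf_r\delta(r)$. Choose $r_j\to\infty$ so slowly that $\delta_j(r_j)$ and $\delta_j(2r_j)$ both tend to $\delta$.

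Let $w_j$ be a point of $\mathcal C_{r_j}$ nearest to $p_j$, and put $z_j=p_j-w_j$. Take unit vectors $a\in\mathcal H_k$ and $b\in\mathcal H_{q-k}$ with $1\le k<q$, and let $|s|\le1$. Then $w_j+s\Pi_q(ab)\in\mathcal C_{2r_j}$. Expanding its squared distance to $p_j$ and using (F1) gives
$$2s\,\mathbb E[z_jab]\le o(1)+C_qs^2.$$
Hence $\mathbb E[z_jab]\to0$, uniformly in $a$ and $b$. If $\mathsf A,\alpha,\beta$ are the tensors of $z_j,a,b$, this expectation equals $q!\,\langle\mathsf A,\alpha\otimes\beta\rangle$. Since $\mathsf A$ is symmetric, its matrix norms are attained at symmetric $\alpha$ and $\beta$. So $z_j$ is flat.

Now fix $r$, and let $u_j$ be a point of $\mathcal C_r$ nearest to $p_j$. Eventually $(u_j+w_j)/2\in\mathcal C_{2r_j}$. The parallelogram law gives
$$\limsup\|u_j-w_j\|_2^2\le2\delta(r)^2-2\delta^2.$$
For large $r$, $p_j$ is therefore as close as we wish to $z_j+u_j$.

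Here $u_j$ is $\sum_{l\le r}a_lb_l$ minus an $L^2$-bounded polynomial of degree less than $q$. Pass to a subsequence on which the degrees $k_l$ are constant. Apply the induction hypothesis to this polynomial and to each $a_l$ and $b_l$. By (F1) the errors in the factors are small in $L^4$, so the errors in the products are small in $L^2$. This completes the induction.

Finally, pass to a subsequence on which the covariance of the flat sequences converges. In each degree, factor the limit as $BB^\top$ with $B$ of full column rank, and replace the vector $z$ of flat sequences by $Z=B^+z$. By (F1), $z-BZ\to0$ in every $L^p$. By (F2), the new statistics form a frame. Rounding the coefficients of the polynomial completes the proof. ∎

**Lemma A.3.** *Under Assumption K:*

*(a) the coordinates of each $\Pi_lf$, $l\ge1$, are flat, and $\lim_q\limsup\sum_{l>q}\|\Pi_lf\|_2^2=0$;*

*(b) $\sum_kK_k=K$, and $|f|^2$ is uniformly integrable;*

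*(c) $f_0$ converges in law to $\mathcal N(0,K_0)$, and for every $q$ the law of $(f_1,\dots,f_q)$ given $\theta_\perp$ converges weakly in probability to $\bigotimes_{k\le q}\mathcal N(0,K_k)$.*

*Proof.* By Mehler's formula, $(Q_s\Psi)(Q_t\Psi)^\top$ is a conditional expectation of $\Psi(\theta')\Psi(\theta'')^\top$, where $\theta'$ and $\theta''$ have correlation $e^{-s-t}$. It therefore converges in $L^1$ to a constant.

The spectrum of $Q_1$ lies in $\{0\}\cup\{e^{-l}:l\ge0\}$, where each $e^{-l}$ is isolated. By the Weierstrass theorem, $\Pi_l$ is a limit of polynomials in $Q_1$ in operator norm, uniformly in the dimension. Since $\mathbb E\|\Psi\|_F^2$ is bounded, $(\Pi_l\Psi)(\Pi_l\Psi)^\top$ also converges in $L^1$ to a constant.

This matrix is the conditional covariance of $\Pi_{l+1}f=(\Pi_l\Psi)\theta^{L+1}$, which is Gaussian given the hidden weights. So $\Pi_{l+1}f$ is asymptotically normal, and hence flat by (F2). Next,
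$$\sum_{l\ge0}(1-\rho^l)\|\Pi_{l+1}f\|_2^2\to\operatorname{Tr}\big(C(1)-C(\rho)\big).$$
Continuity of $C$ at $1$ gives the tail bound in (a).

The degree in $\theta_S$ is at most the total degree, so the tail bound implies $\sum_kK_k=K$. Also, $f$ converges in law to $\mathcal N(0,K)$ and $\mathbb E|f|^2\to\operatorname{Tr}K$. This proves (b).

For (c), the tensor of $\Pi_lf_k$ is obtained from that of $\Pi_lf$ by applying a sum of $\binom lk$ tensor products of projections onto $S$ and $S^\perp$. None of these products increases the matrix norms that define $\lambda$. So $\Pi_lf_k$ is flat.

Let $\tilde\theta$ be $\theta$ with $\theta_S$ resampled. The vectors $f_0$, $f_k(\theta)$ and $f_k(\tilde\theta)$, for $1\le k\le q$, are pairwise uncorrelated. Apply (F2) to their components of bounded total degree, passing to subsequences as needed, and then use the tail bound. It follows that these vectors converge jointly to independent centred Gaussians with covariances $K_0$, $K_k$ and $K_k$.

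For any bounded continuous function $h$ of $(f_1,\dots,f_q)$, we conclude that
$$\operatorname{Var}\big(\mathbb E[h\mid\theta_\perp]\big)=\operatorname{Cov}\big(h(\theta),h(\tilde\theta)\big)\to0.$$
This is the claimed conditional convergence. ∎
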